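# Exact channel requirements for event-triggered stabilization of undisturbed linear systems under known time-varying rates and blackouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an undisturbed linear system with bounded initial uncertainty can be stabilized at a prescribed exponential rate over a time-varying channel with blackouts. The channel is known in advance, and packets have bounded size and no time stamp. Delays are positive and unknown, with an upper bound that is lower semicontinuous and bounded away from zero. We compute exactly how many bits the contents, lengths and timing of packets can convey in a given time. A rate that ideal feedback attains with a margin is attainable over the channel if and only if the accumulated entropy of the plant exceeds this capacity by at most a constant. The criterion covers every Jordan structure and includes the critical case. For diagonalizable plants, we also find the largest tolerable initial uncertainty, up to a factor that depends on the channel only through its maximum packet size. An example illustrates the results.

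## 1 Introduction

A feedback loop that shares a network must cope with rates that change and with periods in which nothing can be sent. An event-triggered sensor can prepare for such periods. It can also inform the controller through its choice of when to transmit, and even by staying silent. Counting payload bits therefore does not decide whether a control objective is feasible. This paper identifies the quantity that does.

*Literature review:* Data-rate theorems compare a long-run bit rate with the unstable eigenvalues of the plant [1, 2]. They have been extended to prescribed decay rates [3] and to channels with delays and losses that have a limiting rate [4]. The relevance of zero-error capacity to worst-case estimation is shown in [5].

The closest work is by Tallapragada, Franceschetti and Cortés [6], whose setting and objective we adopt. Their main result, Theorem 5.6, keeps a Lyapunov function below an envelope that decays at rate $\beta$, despite blackouts. Its conditions are only sufficient. For an $n$-dimensional plant with matrix $A$, they require a piecewise constant channel, a high rate at every instant, and at least $n(\|A\|_\infty+\beta/2)\log_2 e$ bits per unit time over each blackout cycle. The underlying design [7] comes with necessary and sufficient payload rates, which differ in general. For denial-of-service with bounded average frequency and duration, [8] gives sufficient rates mode by mode.

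The use of timing and silence for control appears in [9, 10]. The work [11] bounds the payload rate needed by a fixed triggering rule under a constant delay bound, and [12] treats scalar plants with random delays. Counting recursions for capacity go back to Shannon [13], and [14] finds the zero-error capacity of a time-invariant slotted timing channel. We know of no earlier condition for general time-varying channels that is both sufficient and necessary against all event-triggered strategies.

*Statement of contributions:* We work under the assumptions of Section 2, summarized in the abstract.

Our first contribution is an exact recursion for the *signaling capacity* $\mathcal C(0,t)$, the number of bits that can be conveyed by time $t$ for all admissible delays. We show that a single transmission policy attains it at all horizons, up to a constant number of bits.

Our second and main contribution, Theorem 5.4, replaces the sufficient conditions of [6] by a characterization. Some envelope with rate $\beta$ can be enforced if and only if
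$$\sup_{t\ge0}\big(H(t)-\mathcal C(0,t)\big)<\infty ,$$
where $H$ is an explicit function of the Jordan form of $A+\frac\beta2 I$. The channel need not be piecewise constant or have an average rate, and no minimum rate is imposed at any instant or on any blackout cycle. Necessity holds even with acknowledgments, while our design uses none. For diagonalizable $A$, the theorem determines the tolerable initial uncertainty up to a constant factor.

Our third contribution, Theorem 5.2, is a payload-only design whose decoder needs no channel information. For small enough initial uncertainty, it applies to every channel admitted by [6, Theorem 5.6].

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\lambda_m$ and $\lambda_M$ for extreme eigenvalues, and $\mathbf e_i$ for the standard basis vectors. The length of an interval $I$ is $|I|$. The $l$-th iterate of a map $f$ is $f^l$, with $f^0$ the identity.

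## 2 Problem statement

This section specifies the plant, the channel, the admissible strategies and the goal.

### 2.1 System description

The plant is
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)\in X_0=\{x\in\mathbb R^n:\|x-\hat x_0\|_\infty\le d_0\},$$
with $d_0>0$. The sensor (encoder) measures $x$ exactly. It shares with the actuator (decoder) a clock and knowledge of $A$, $B$ and $X_0$.

### 2.2 Communication channel

The $k$-th packet is a word $z_k$ of $np_k$ bits, with $p_k\in\{1,\dots,p^{\max}\}$. It is sent at time $t_k$ and received without error at time $r_k$. The channel is described by delay bounds $\Delta(t,p)\in[\delta,\infty]$, where $\delta>0$ and $\Delta$ is lower semicontinuous in $t$. The value $\infty$ means that size $p$ cannot be sent at time $t$. A *blackout* is an interval on which this holds for every $p$.

Transmissions are *feasible* if $\Delta(t_k,p_k)<\infty$ and $t_{k+1}\ge r_k$. Reception times are arbitrary, subject to
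$$t_k<r_k\le t_k+\Delta(t_k,p_k).\tag{1}$$

The channel of [6], with bounded rate $R$ and packet limit $\bar p$, corresponds to $\Delta(t,p)=p/R(t)$ for $p\le\bar p(t)$. Two conventions differ: we exclude zero delays, and semicontinuity makes time slots closed instead of left-open. Theorem 5.2 and all our necessary conditions hold under either set of conventions.

### 2.3 Encoding and decoding

A *strategy* is a pair of deterministic causal rules, both of which may use the whole function $\Delta$. The encoder chooses $(t_k,p_k,z_k)$ from the state history and past reception times. The decoder determines the input on $[0,t]$ from the triples $(r_k,p_k,z_k)$ with $r_k\le t$.

Unlike in [6], the decoder is not told $t_k$. An exact time stamp would let a single packet identify $x(0)$, so no capacity bound could be necessary.

### 2.4 Control objective

Fix $\beta>0$. Suppose that a gain $K$, a matrix $P\succ0$ and a number $\gamma>\beta$ satisfy
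$$P(A+BK)+(A+BK)^TP\preceq-\gamma P .$$
The standing assumption of [6] implies this, with $\gamma=\lambda_m(Q)/\lambda_M(P)$ in its notation. Let
$$V(x)=x^TPx,\qquad V_d(t)=V_d(0)e^{-\beta t},\qquad \epsilon=d_0/\sqrt{V_d(0)},$$
and assume $V\le V_d(0)$ on $X_0$. The objective is
$$V(x(t))\le V_d(t)\quad\text{for all }t\ge0,\tag{2}$$
for every $x(0)\in X_0$ and all reception times satisfying (1).

## 3 Performance function and state codes

We first reduce (2) to a bound on an estimation error. We then represent the initial state by one number in $[0,1]$, whose digits are needed at the slowest possible pace.

### 3.1 Performance function

The following estimate is a variant of those in [6, 7]. Fix $c>0$ with $2c\|P^{1/2}BK\|\le\gamma-\beta$.

**Lemma 3.1** *(Tolerable estimation error).* If $u=K\hat x$ and $\|x(t)-\hat x(t)\|\le c\sqrt{V_d(t)}$ for all $t\ge0$, then (2) holds.

**Proof.** We have $\dot V\le-\gamma V+(\gamma-\beta)\sqrt{VV_d}$. Hence $h_{\rm pf}=V/V_d$ satisfies
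$$\dot h_{\rm pf}\le(\gamma-\beta)\big(\sqrt{h_{\rm pf}}-h_{\rm pf}\big)\le\tfrac12(\gamma-\beta)(1-h_{\rm pf}).$$
Since $h_{\rm pf}(0)\le1$, the comparison principle gives $h_{\rm pf}\le1$. ∎

### 3.2 Accumulated entropy

Let $F=A+\frac\beta2I$. Suppose its complex Jordan blocks have sizes $m_b$ and eigenvalues with real parts $a_b$. Define
$$H(t)=t\log_2(e)\sum_{b:\,a_b>0}m_ba_b+\log_2(1+t)\sum_{b:\,a_b=0}\frac{m_b(m_b-1)}2 .\tag{3}$$
We also list the real parts of all eigenvalues of $F$, with multiplicity, as $\alpha_1\ge\dots\ge\alpha_n$.

Let $E$ be the nilpotent matrix, of the appropriate size, with $E\mathbf e_1=0$ and $E\mathbf e_i=\mathbf e_{i-1}$. In the real Jordan form, the rotation generators commute with the remaining part. Thus there is a real invertible $S$ with
$$S^{-1}e^{Ft}S=O(t)e^{Jt},\qquad J=\operatorname{diag}(a_bI+E),$$
and $O(t)$ orthogonal. Up to constant factors, norms can therefore be estimated block by block in the coordinates $z=S^{-1}y$. Below, $C$ denotes positive constants that depend only on $F$.

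**Lemma 3.2** *(Volume served by one input).* The set $U_t=\{y:\|e^{Fs}y\|\le1\ \forall s\in[0,t]\}$ has volume at most $C2^{-H(t)}$.

**Proof.** Consider the component $z$ in a block of size $m$ and real part $a$. Taking $s=0$ gives $\|z\|\le C$, which suffices if $a<0$. If $a>0$, taking $s=t$ confines $z$ to a set of volume $Ce^{-mat}$.

If $a=0$, the first entry of $e^{Es}z$ is $\sum_iz_is^{i-1}/(i-1)!$, and it is bounded by $C$ on $[0,t]$. Rescale to $[0,1]$ and use the equivalence of norms on polynomials of degree less than $m$. This gives $|z_i|t^{i-1}\le C$, hence $|z_i|\le C(1+t)^{1-i}$. Multiplying over the blocks proves the claim. ∎

### 3.3 Construction of state codes

For a positive nondecreasing function $G$ and $\Lambda>0$, a *$(G,\Lambda)$-code* is a pair of maps $\iota:[-1,1]^n\to[0,1]$ and $\varphi:[0,1]\to\mathbb R^n$ such that
$$\|e^{Ft}(y-\varphi(\xi))\|\le\Lambda\big(1+G(t)\,|\xi-\iota(y)|\big)\quad\text{for all }y,\ \xi\text{ and }t\ge0.\tag{4}$$

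To match Lemma 3.2 we need $G=2^H$, with no extra polynomial factor for unstable Jordan blocks. We achieve this with space-filling curves. The first lemma uses the edge-substitution method of [15, 16]; see [17] for general parametrization results. The second adapts Peano's construction [18]. The methods are known, and we prove the specific forms we need.

**Lemma 3.3** *(Curve for an unstable block).* Let $a>0$, and fix a ball in $\mathbb R^m$. There are a map $\psi:[0,1]\to\mathbb R^m$ whose image contains the ball and a constant $C'$ such that, for all $t\ge0$ and $\eta,\eta'\in[0,1]$,
$$\|e^{(aI+E)t}(\psi(\eta)-\psi(\eta'))\|\le C'\big(1+e^{mat}|\eta-\eta'|\big).$$

**Proof.** *Step 1: a decomposition of the grid.* The grid of a basis $v=(v_1,\dots,v_m)$ consists of the undirected edges $\{z,z+v_l\}$, with $z$ in the lattice generated by $v$. Put $v_0=0$. Fix $i$, and obtain a basis $v'$ by replacing $v_i$ with $v_i'=3v_i+2v_{i-1}$. The lattice of $v'$ consists of the points whose $i$-th coordinate in the basis $v$ is divisible by 3.

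Keep the edges of the grid of $v'$ in the directions $l\ne i$. Replace each edge $\{z,z+v_i'\}$ by the walk from $z$ that takes, in order:

- a step $v_i$, then a step $v_l$ for each $l\ne i$;
- a step $v_i$, then for each $l\neq i$ a step $v_l$ if $l=i-1$ and $-v_l$ otherwise;
- a step $v_i$.

This walk ends at $z+v_i'$. Modulo the lattice of $v'$, an edge $\{z,z+v_l\}$ is determined by $l$ and by the $i$-th coordinate of $z$ modulo 3. For $l=i$, the walk uses each residue once. For $l\ne i$, it uses the residues 1 and 2 once, and the kept edges supply the residue 0. So every edge of the grid of $v$ is used exactly once.

Let $M=3I+2E$. Performing this change of basis for $i=m,m-1,\dots,1$ turns $(\mathbf e_i)$ into $(M\mathbf e_i)$. Composing the replacements yields walks $\Gamma_i$ in the standard grid from $0$ to $M\mathbf e_i$. Their translates by $M\mathbb Z^m$ use each edge of that grid exactly once.

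Let $\mu_{il}$ count the steps $\pm\mathbf e_l$ in $\Gamma_i$. Then $\sum_i\mu_{il}=\det M=3^m$. Also $\mu_{il}\ge1$, because the $i$-th replacement introduces every direction index and no replacement removes one. By the Perron–Frobenius theorem, there are $\omega_l\ge1$ with $\sum_l\mu_{il}\omega_l=3^m\omega_i$.

*Step 2: the limit curves.* Let $\psi_i^0:[0,\omega_i]\to\mathbb R^m$ run linearly from $0$ to $\mathbf e_i$. To define $\psi_i^{j+1}$, follow $\Gamma_i$ and replace each step $\pm\mathbf e_l$ by a translate of $\psi_l^j$, run backward for the minus sign. Then apply $M^{-1}$ and increase the speed by the factor $3^m$. The result is again defined on $[0,\omega_i]$ and joins $0$ to $\mathbf e_i$.

By induction on $j$, the domain splits into consecutive closed intervals with lengths of the form $3^{-mj}\omega_l$. On each of them, $M^j\psi_i^{j+r}$ is a translated and affinely reparametrized copy of $\psi_l^r$, with the same translation and reparametrization for all $r\ge0$. Taking $r=0,1$ bounds $\sup\|\psi_i^{j+1}-\psi_i^j\|$ by a constant times $\|M^{-j}\|$, which is summable. Hence $\psi_i^j$ converges uniformly to a continuous curve $\psi_i$.

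On each of the intervals above, $M^j\psi_i$ is a copy of some $\psi_l$. The interval between $\eta$ and $\eta'$ is covered by at most $2+3^{mj}|\eta-\eta'|$ of them. Therefore, for a constant $C''$,
$$\|M^j(\psi_i(\eta)-\psi_i(\eta'))\|\le C''\big(1+3^{mj}|\eta-\eta'|\big).\tag{5}$$

*Step 3: nonempty interior.* Let $Y$ be the union of all $\mathbb Z^m$-translates of the images of the $\psi_i$. It is a locally finite union of compact sets, so it is closed. Step 1 gives $MY=Y$. Since $Y\supset\mathbb Z^m$, it contains the dense set $\bigcup_jM^{-j}\mathbb Z^m$, and so $Y=\mathbb R^m$. By Baire's theorem, the image of some $\psi_i$ contains a ball.

Finally, let $\vartheta=(\ln 3)/a$. The matrices $e^{(aI+E)\vartheta}$ and $M$ are similar, since each has a single Jordan block with eigenvalue 3. Apply the similarity to $\psi_i$, rescale its domain to $[0,1]$, and translate and dilate its image to cover the given ball. The claim follows from (5) with $j=\lfloor t/\vartheta\rfloor$, because $3^{mj}\le e^{mat}$. ∎

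**Lemma 3.4** *(Merging several parameters).* Let $g_1,\dots,g_d:[0,\infty)\to[1,\infty)$ be nondecreasing, with product $G$. There are maps $\iota_0:[0,1]^d\to[0,1]$ and $\pi:[0,1]\to[0,1]^d$ such that, for all $i,t,\xi,\eta$,
$$g_i(t)\,|\pi_i(\xi)-\eta_i|\le3\big(2+G(t)\,|\xi-\iota_0(\eta)|\big).$$

**Proof.** Let $j_i(t)=\lfloor\log_3g_i(t)\rfloor$ and $j(t)=\sum_ij_i(t)$. By monotonicity, there is an infinite sequence $i_1,i_2,\dots$ such that, for every $t$, each index $i$ occurs exactly $j_i(t)$ times among the first $j(t)$ terms.

Give the cube $[0,1]^d$ an entry corner and the opposite exit corner. At level $j$, cut each box of level $j-1$ into three equal slabs along coordinate $i_j$. Enter the first slab at the entry corner of its parent. Leave each slab at the corner opposite to its entry, and enter the next slab there. Since 3 is odd, the third slab is left at the exit corner of the parent. Thus the $3^j$ boxes of level $j$ are ordered so that consecutive ones intersect. Match them, in order, with the closed triadic intervals of length $3^{-j}$.

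For each $\eta$, choose a nested chain of boxes containing it, and let $\iota_0(\eta)$ be the common point of the matching intervals. For each $\xi$, choose a nested chain of intervals containing it, and let $\pi(\xi)$ be a common point of the matching boxes.

At level $j=j(t)$, the points $\eta$ and $\pi(\xi)$ are joined by at most $2+3^j|\xi-\iota_0(\eta)|$ consecutive boxes. Each has $i$-th side $3^{-j_i(t)}\le3/g_i(t)$, and $3^j\le G(t)$. ∎

**Proposition 3.5** *(Existence of codes).*

(i) There is a pair $(\iota,\varphi)$ that is a $(2^{H-\Theta},C2^\Theta)$-code for every $\Theta\ge0$.

(ii) If $A$ is diagonalizable over $\mathbb C$ and $\rho\in(0,1]$, there is a $(G_\rho,C/\rho)$-code with $G_\rho(t)=\prod_i\max\{1,\rho e^{\alpha_it}\}$.

**Proof.** (i) The vector $z=S^{-1}y$ ranges over a bounded set. Describe its component in each block with $a>0$ by one parameter, using Lemma 3.3, and give that parameter the weight $g(t)=e^{mat}$.

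In every other block, write each entry $z_i$ as an affine function of its own parameter in $[0,1]$. Give it the weight $g(t)=(1+t)^{i-1}$ if $a=0$, and $g=1$ if $a<0$. In both cases $\|e^{(aI+E)t}\mathbf e_i\|\le Cg(t)$.

This defines $\Psi:[0,1]^d\to\mathbb R^n$ whose image contains $[-1,1]^n$, with $\prod_ig_i=2^H$ and
$$\|e^{Ft}(\Psi(\eta)-\Psi(\eta'))\|\le C\Big(1+\sum_ig_i(t)|\eta_i-\eta_i'|\Big).$$
Set $\varphi=\Psi\circ\pi$, and set $\iota(y)=\iota_0(\eta)$ for a chosen $\eta\in\Psi^{-1}(y)$. Lemma 3.4 gives (4) for $\Theta=0$. The bound for $\Theta>0$ is weaker.

(ii) Parametrize every entry of $z$ affinely, and use $g_i(t)=\max\{1,\rho e^{\alpha_it}\}$. These weights are nondecreasing because $\rho\le1$, and $e^{\alpha_it}\le g_i(t)/\rho$. Conclude as in (i). ∎

## 4 Characterization of the signaling capacity

We now measure what the channel can supply when the decoder uses everything it observes.

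### 4.1 Signaling capacity

Let $\mathcal C(t,T)$ be the base-2 logarithm of the largest number of messages that can be conveyed by transmissions starting at or after $t$. The message must be decoded at time $T$, without error and for all delays. The encoder may use acknowledgments.

The earliest guaranteed delivery of a packet of size $p$ is
$$f_p(t)=\inf_{s\ge t}\big(s+\Delta(s,p)\big),\qquad f_p(\infty)=\infty .$$
This map is nondecreasing and satisfies $f_p(t)\ge t+\delta$. When $f_p(t)$ is finite, semicontinuity gives a smallest minimizer $\sigma_p(t)$.

A *move from $t$* is a triple $(p,l,z)$, with $l\ge1$ and $z\in\{0,1\}^{np}$, whose *deadline* $f_p^l(t)$ is finite. To *execute* it is to send $z$ at time $\sigma_p(f_p^{l-1}(t))$. The encoder thus skips $l-1$ opportunities and uses the next one. Reception occurs in $(f_p^{l-1}(t),f_p^l(t)]$. For fixed $p$ these intervals are disjoint, so a decoder that knows $t$ recovers the whole move upon reception.

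The sum of a function $g$ over the moves from $t$ with deadline at most $\tau$ is
$$(\mathcal L_\tau g)(t)=\sum_{p=1}^{p^{\max}}2^{np}\sum_{l\ge1:\ f_p^l(t)\le\tau}g\big(f_p^l(t)\big).$$
For $t\le T$, define
$$N(t,T)=1+\big(\mathcal L_TN(\cdot,T)\big)(t).\tag{6}$$
The recursion terminates because each deadline is at least $t+\delta$. It counts the sequences of moves, including the empty one, that start from $t$, continue from each preceding deadline, and finish by $T$.

**Proposition 4.1** *(Exact capacity).* There is an admissible causal choice of delays under which, for any transmissions starting at or after $t$, the list of triples $(r_k,p_k,z_k)$ received by $T$ takes at most $N(t,T)$ values. Moreover,
$$\mathcal C(t,T)=\log_2N(t,T).$$

**Proof.** Let $r$ be the latest reception time, with $r=t$ initially. Suppose a packet of size $p$ is sent at $s\ge r$. Take $l\ge1$ with $f_p^{l-1}(r)\le s<f_p^l(r)$. By the definition of $f_p$, we have $f_p^l(r)\le s+\Delta(s,p)$, so the packet may be delivered at $f_p^l(r)$. Under this rule, the received list is determined by one of the sequences counted in (6). This proves the first claim and $\mathcal C\le\log_2N$.

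Conversely, each sequence counted in (6) can be executed, and the decoder recovers it move by move by time $T$. ∎

### 4.2 Relation to the data capacity

The *data capacity* $\mathcal D(t,T)$ of [6] is the largest payload that a fixed schedule delivers during $[t,T]$ under maximal delays. Let $\zeta>1$ be the unique solution of the first equation below, and define $\kappa$ by the second:
$$\sum_{p=1}^{p^{\max}}\frac{2^{np}}{\zeta^p-1}=1,\qquad\kappa=1+\sum_{p=1}^{p^{\max}}2^{np}.$$

**Proposition 4.2** *(Gain from timing and packet length).* For every channel,
$$\mathcal D(t,T)\le\mathcal C(t,T)\le\frac{\log_2\zeta}{n}\,\mathcal D(t,T).$$
For the constant channel $\Delta(t,p)=p/R$, we have $\zeta^{\lfloor RT\rfloor}/\kappa\le N(0,T)\le\zeta^{\lfloor RT\rfloor}$.

**Proof.** The first inequality follows from the definitions. Let $N_j$ count the finite sequences of triples $(p_i,l_i,z_i)$ with $\sum_il_ip_i\le j$. For the constant channel, $N(0,T)=N_{\lfloor RT\rfloor}$. For any channel, a sequence of moves gives a schedule with payload $n\sum_il_ip_i$, obtained by also using the skipped opportunities. Hence $N(t,T)\le N_{\mathcal D(t,T)/n}$.

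By the definitions of $N_j$ and $\zeta$,
$$N_j=1+\sum_p2^{np}\sum_{l\ge1:\,lp\le j}N_{j-lp},\qquad\zeta^j=Z_j+\sum_p2^{np}\sum_{l\ge1:\,lp\le j}\zeta^{j-lp},$$
where $Z_j=\sum_p2^{np}\sum_{l:\,lp>j}\zeta^{j-lp}$. The inner sum in $Z_j$ lies between $1/(\zeta^p-1)$ and $1+1/(\zeta^p-1)$, so $1\le Z_j\le\kappa$. Induction gives $N_j\le\zeta^j\le\kappa N_j$. ∎

### 4.3 One policy for all horizons

The code in Proposition 4.1 depends on $T$, whereas (2) constrains all times at once. The next estimate removes this difficulty. Call $\tau$ *clear* if no $s<\tau$ and $p$ satisfy $\tau<s+\Delta(s,p)<\infty$. An example is the end of a blackout that outlasts every packet that can be sent before it.

**Lemma 4.3** *(Splitting the horizon).* The function $N(\cdot,T)$ is nonincreasing, and for $t\le\tau\le T$,
$$N(\tau,T)\le N(t,T)-\big(\mathcal L_\tau N(\cdot,T)\big)(t)\le\kappa N(\tau,T),\tag{7}$$
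$$N(t,\tau)N(\tau,T)\le N(t,T)\le\kappa N(t,\tau)N(\tau,T).\tag{8}$$
If $\tau$ is clear, the left inequalities are equalities.

**Proof.** Set $N(s,T)=0$ for $s\in(T,\infty]$, so that the inner sum in (6) may run over all $l\ge1$. Monotonicity on $s>T-j\delta$ follows by induction on $j$, comparing (6) term by term.

For each $p$, take $j_p\ge0$ with $f_p^{j_p}(t)\le\tau<f_p^{j_p+1}(t)$. Since $f_p$ is nondecreasing,
$$f_p^{l-1}(\tau)\le f_p^{j_p+l}(t)\le f_p^l(\tau),\qquad l\ge1.\tag{9}$$
The middle expression in (7) equals
$$1+\sum_p2^{np}\sum_{l\ge1}N\big(f_p^{j_p+l}(t),T\big).$$
By the right inequality in (9), this is at least $N(\tau,T)$. By the left one, it is at most $N(\tau,T)+\sum_p2^{np}N(\tau,T)$. This proves (7).

If $\tau$ is clear, then $\Delta(s,p)=\infty$ for $s\in[f_p^{j_p}(t),\tau)$, since these $s$ satisfy $s+\Delta(s,p)>\tau$. Hence $f_p^{j_p+1}(t)=f_p(\tau)$, and the left inequality in (7) is an equality.

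For (8), use induction on $\lfloor(\tau-t)/\delta\rfloor$. Apply the induction hypothesis to each term of $(\mathcal L_\tau N(\cdot,T))(t)$, bound the remainder by (7), and use $N(t,\tau)=1+(\mathcal L_\tau N(\cdot,\tau))(t)$. The same induction gives equality for clear $\tau$. ∎

We now pass to a limit of ratios, as in the classical construction of Martin kernels.

**Proposition 4.4** *(A horizon-free weight).* There is $w:[0,\infty)\to(0,1]$ with $w(0)=1$ such that, for all $t\le\tau$,
$$w(t)N(0,t)\le1,\qquad0\le w(t)-(\mathcal L_\tau w)(t)\le\kappa w(\tau).\tag{10}$$
If $\tau$ is clear, then $w(t)=N(t,\tau)/N(0,\tau)$ on $[0,\tau]$.

**Proof.** The functions $w_T=N(\cdot,T)/N(0,T)$ are nonincreasing and take values in $[0,1]$. By Helly's selection theorem, they converge pointwise along some sequence $T\to\infty$. Call the limit $w$.

By (8), $1/\kappa\le w_T(t)N(0,t)\le1$ for $T\ge t$. This gives positivity and the first inequality. Since $(\mathcal L_\tau w_T)(t)$ is a fixed finite sum, (7) passes to the limit and gives the rest of (10). The last claim follows from equality in (8). ∎

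## 5 Event-triggered stabilization

We give two designs with a common controller. The first uses payload alone, and the second attains the signaling capacity.

Fix an update period $T_u>0$ and a $(G,\Lambda)$-code. The encoder computes
$$y=(x(0)-\hat x_0)/d_0,\qquad\xi=\iota(y).$$
The decoder maintains an interval $\hat I(t)\subset[0,1]$ that contains $\xi$. On $[jT_u,(j+1)T_u)$, it sets $\hat y$ equal to the value of $\varphi$ at the midpoint of $\hat I(jT_u)$. It applies
$$u=K\hat x,\qquad\hat x(t)=e^{At}\big(\hat x_0+d_0\hat y(t)\big)+\int_0^te^{A(t-s)}Bu(s)\,ds.\tag{11}$$
Between updates, $\dot{\hat x}=(A+BK)\hat x$, as in [6].

**Lemma 5.1** *(From intervals to performance).* Suppose $G(t)|\hat I(t)|\le\kappa_0$ for all $t$, and $\epsilon\Lambda(1+\kappa_0)e^{\|F\|T_u}\le c$. Then (2) holds under (11).

**Proof.** We have $x-\hat x=d_0e^{At}(y-\hat y)$. Applying (4) at the latest update time gives
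$$e^{\beta t/2}\|x(t)-\hat x(t)\|=d_0\|e^{Ft}(y-\hat y(t))\|\le d_0e^{\|F\|T_u}\Lambda(1+\kappa_0)\le c\sqrt{V_d(0)}.$$
Now apply Lemma 3.1. ∎

### 5.1 Control using payload alone

**Theorem 5.2** *(Stabilization from received bits).* Let the encoder send the successive binary digits of $\xi$, for the code of Proposition 3.5(i), over any link that delivers them in order and without error. Let $b(t)$ be the number of digits received by time $t$. There is $c_0>0$, independent of the link, such that (11) ensures (2) whenever, for some $\Theta\ge0$,
$$b(t)\ge H(t)-\Theta\ \text{ for all }t\ge0,\qquad\epsilon\le c_02^{-\Theta}.$$

**Proof.** The digits determine a closed interval $\hat I(t)\ni\xi$ of length $2^{-b(t)}$. Apply Lemma 5.1 with $G=2^{H-\Theta}$, $\Lambda=C2^\Theta$ and $\kappa_0=1$. ∎

**Remark 5.3** *(The channels admitted in [6]).* Let $\bar\mu=\|A\|_\infty+\beta/2\ge\alpha_1$. The hypotheses of [6, Theorem 5.6] have two consequences, in the notation of that paper.

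First, $R(t)\ge R_0:=3/T_M(1)$. If $\alpha_1>0$, then $T_M(1)<T^*(1)\le(\ln2)/\alpha_1$, because $\|e^{F\tau}\|_\infty\ge e^{\alpha_1\tau}$. Thus $R_0>3\alpha_1\log_2e$. Second, the condition on $\mathcal L_3$ makes the data capacity between consecutive blackouts at least $n\bar\mu\log_2e$ times the time between their ends.

Between blackouts, use a schedule of maximal payload. After the last blackout, if there is one, send packets with $p=1$ back to back. At intermediate times, a maximal schedule is within $np^{\max}$ bits of optimal, since otherwise replacing its initial part and dropping at most one packet would improve it. Hence
$$b(t)\ge nt\min\{R_0,\bar\mu\log_2e\}-\text{const}.$$
This slope is positive and at least $n\alpha_1\log_2e$. It is therefore at least the linear coefficient in (3), and strictly larger if the logarithmic term is present.

So Theorem 5.2 applies to all these channels. Its restriction on $\epsilon$ differs from the initial conditions in [6], and we do not claim that it is weaker in every instance. •

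### 5.2 Control at the signaling capacity

Suppose that the code satisfies $G(t)\le N(0,t)$ for all $t$. Define the *channel-trigger function*
$$h_{\rm ch}(t,\ell)=\frac{\ell}{w(t)}\,\sup_{T\ge t}G(T)w(T).$$
It is finite by (10). It tests whether an interval of length $\ell$ at time $t$ can still be refined fast enough at all later times.

The design is a form of arithmetic coding [19], with moves as symbols. Start with $I_0=[0,1]$ and $\bar r_0=0$. Given an interval $I_k\ni\xi$ and a time $\bar r_k$, proceed as follows.

1. *Wait.* Let $s_k$ be the first $s\in\{\bar r_k,\bar r_k+T_u,\dots\}$ with $h_{\rm ch}(s+T_u,|I_k|)>1$. If there is none, stop transmitting.
2. *Partition.* List the moves from $s_k$ by nondecreasing deadline, with a fixed rule for ties. Starting at the left end of $I_k$, assign them consecutive left-closed, right-open subintervals. A move with deadline $\bar r$ receives length $|I_k|\,w(\bar r)/w(s_k)$.
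3. *Transmit.* If $\xi$ lies in one of these subintervals, execute its move. Let $I_{k+1}$ be that subinterval and $\bar r_{k+1}$ its deadline. Otherwise, stop transmitting.

Only finitely many moves have deadlines below any given bound, so the list is well defined. By (10), the subintervals fit inside $I_k$.

The main result is stated in terms of
$$\Theta=\sup_{t\ge0}\big(H(t)-\mathcal C(0,t)\big),\qquad\rho_*=\inf_{t\ge0}\ \min_{1\le j\le n}\Big(N(0,t)\,e^{-(\alpha_1+\dots+\alpha_j)t}\Big)^{1/j}.$$
Taking $t=0$ shows that $\Theta\in[0,\infty]$ and $\rho_*\in[0,1]$.

**Theorem 5.4** *(Necessary and sufficient condition for event-triggered control).* Under the assumptions of Section 2, there are $c_1,c_2>0$, depending only on $A,B,K,P,\gamma,\beta,T_u$ and $p^{\max}$, with the following properties.

(i) Suppose $\epsilon\le c_12^{-\Theta}$. Then Steps 1–3, with the code of Proposition 3.5(i) and the controller (11), are feasible and achieve (2) without acknowledgments. Transmissions are at least $\delta$ apart, and controller updates are $T_u$ apart.

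(ii) If any strategy achieves (2), then $\epsilon\le c_22^{-\Theta/n}$.

(iii) Suppose $A$ is diagonalizable over $\mathbb C$. If $\epsilon\le c_1\rho_*$, the conclusions of (i) hold with the code of Proposition 3.5(ii) for $\rho=\rho_*$. If $\epsilon>c_2\rho_*$, no strategy achieves (2).

In particular, for any given $X_0$, the objective (2) is achievable for some $V_d(0)$ if and only if $\Theta<\infty$.

**Proof.** We first prove two claims for any code with $G\le N(0,\cdot)$.

*Claim (a): $h_{\rm ch}(\bar r_k,|I_k|)\le1$, and $h_{\rm ch}(s_k,|I_k|)\le1$ whenever $s_k$ exists.*

For $k=0$, the first inequality follows from $w(0)=1$ and (10). The first inequality implies the second, because either $s_k=\bar r_k$ or the test in Step 1 failed at $s_k-T_u$. Finally,
$$|I_{k+1}|/w(\bar r_{k+1})=|I_k|/w(s_k),$$
and the supremum in $h_{\rm ch}$ is nonincreasing in $t$. So the second inequality for $k$ implies the first for $k+1$.

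*Claim (b): at every time $t$, the decoder knows an interval $\hat I(t)\ni\xi$ with $G(t)|\hat I(t)|\le\kappa$.*

A move is identified no later than its deadline. By induction, the decoder therefore knows $I_k$, $\bar r_k$ and $s_k$ at time $\bar r_k$.

For $t\in[\bar r_k,s_k]$, take $\hat I(t)=I_k$. Then
$$G(t)|I_k|\le G(s_k)|I_k|\le h_{\rm ch}(s_k,|I_k|)\le1.$$
If $s_k$ does not exist, then $h_{\rm ch}(s,|I_k|)\le1$ at arbitrarily late times $s$, and the same bound holds for all $t\ge\bar r_k$.

Next let $t\in(s_k,\bar r_{k+1})$, where $\bar r_{k+1}=\infty$ if no move is selected. Let $\hat I(t)$ be $I_k$ minus the subintervals of all moves with deadline at most $t$. The decoder can discard these moves, because it would have identified any of them by time $t$. They occupy an initial segment of $I_k$, so $\hat I(t)$ is an interval containing $\xi$. By (10),
$$|\hat I(t)|=\frac{|I_k|}{w(s_k)}\big(w(s_k)-(\mathcal L_tw)(s_k)\big)\le\kappa\,|I_k|\,\frac{w(t)}{w(s_k)}.$$
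Thus $G(t)|\hat I(t)|\le\kappa\,h_{\rm ch}(s_k,|I_k|)\le\kappa$. Since $\bar r_{k+1}\ge\bar r_k+\delta$, these cases cover all $t\ge0$.

We now prove (i). The hypothesis forces $\Theta<\infty$, and $G=2^{H-\Theta}\le N(0,\cdot)$ by Proposition 4.1. Each executed move has a finite delay bound, and
$$t_{k+1}\ge s_k\ge\bar r_k=t_k+\Delta(t_k,p_k)\ge\max\{r_k,\,t_k+\delta\}.$$
This gives feasibility and the spacing of transmissions. The encoder never uses $r_k$. Claim (b) and Lemma 5.1, with $\Lambda=C2^\Theta$, give (2) for
$$c_1=\frac{c\,e^{-\|F\|T_u}}{C(1+\kappa)}.$$

For (ii), we combine the usual volume argument [2, 7] with Proposition 4.1. Fix $T$, and run the strategy from each $x(0)\in X_0$ under the delays of that proposition. The lists received by time $T$ divide $X_0$ into at most $N(0,T)$ classes.

Initial states $x,x'$ in the same class produce the same input on $[0,T]$. By (2),
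$$\|e^{As}(x-x')\|\le2\sqrt{V_d(s)/\lambda_m(P)},\qquad s\in[0,T].$$
That is, $x-x'\in qU_T$ with $q=2\sqrt{V_d(0)/\lambda_m(P)}$. So at most $N(0,T)$ translates of $qU_T$ cover $X_0$. Lemma 3.2 gives
$$(2d_0)^n\le C\,q^n\,2^{\mathcal C(0,T)-H(T)}.$$
Taking the infimum over $T$ proves (ii).

For sufficiency in (iii), note that $\rho_*>0$ and
$$G_{\rho_*}(t)=\max_{0\le j\le n}\rho_*^{\,j}\,e^{(\alpha_1+\dots+\alpha_j)t}\le N(0,t).$$
The proof of (i) then applies with $\Lambda=C/\rho_*$.

For necessity, order the coordinates $z=S^{-1}y$ so that $J=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$. Project the covering from (ii) onto the first $j$ coordinates. The image of $X_0$ contains a cube of side $d_0/C$. The image of $qU_T$ lies in a box with sides $Cqe^{-\alpha_iT}$, $i\le j$. Hence
$$(d_0/C)^j\le N(0,T)\,(Cq)^j\,e^{-(\alpha_1+\dots+\alpha_j)T}.$$
Taking $j$-th roots and the infimum over $j$ and $T$ gives $\epsilon\le c_2\rho_*$.

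Finally, if $\Theta<\infty$, then (i) applies for all large $V_d(0)$. If $\Theta=\infty$, then (ii) excludes every $V_d(0)$, since $\epsilon>0$. ∎

The condition $\Theta<\infty$ allows surplus capacity to be saved for any later shortage, however many blackouts intervene. It also decides the critical case. For the constant channel, let $h$ be the linear coefficient in (3). By Proposition 4.2, the condition holds if $R\log_2\zeta>h$ and fails if $R\log_2\zeta<h$. At equality, it holds exactly when $F$ has no Jordan block of size at least two on the imaginary axis.

**Remark 5.5** *(How far ahead the channel must be known).* The proof remains valid if Step 1 is replaced by $s_k=\bar r_k$. Both ends then need to know the channel only up to the next clear time $\tau$. Indeed, Proposition 4.4 determines $w$ on $[0,\tau]$, the moves with deadline at most $\tau$ come first in Step 2, and no other move is executed before $\tau$. When blackouts outlast the packets in flight, a preview through the next blackout therefore loses nothing.

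On any channel, a discrete set of times can be made clear by forbidding packets that might be in flight across them. This preserves semicontinuity. By (8), each such time costs at most $\log_2\kappa$ bits of capacity. •

## 6 Numerical example

Consider the plant and performance specification of [6, Section 6]. Here $n=2$, the eigenvalues of $A$ are 2 and 3, and $\beta\approx0.3013$. Thus $H(t)\approx7.648\,t$.

Let $p^{\max}=2$. Take $\Delta(t,p)=p/R$ on each interval $[7j,7j+5]$, with blackouts of length 2 in between. For $R\ge1$, the multiples of 7 are clear. By Lemma 4.3 and periodicity, $\Theta<\infty$ if and only if
$$\log_2N(0,7)\ge H(7)\approx53.54.$$

In the first period, moves are executed at the $k=\lfloor5R\rfloor+1$ multiples of $1/R$ in $[0,5]$. Recursion (6) gives $N(0,7)=\nu_k$, where $\nu_{-1}=\nu_0=1$ and
$$\nu_k=1+4\sum_{l=1}^k\nu_{k-l}+16\sum_{l=1}^{\lceil k/2\rceil}\nu_{k-2l}.$$
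Hence $\nu_1=21$ and $\nu_k=4\nu_{k-1}+21\nu_{k-2}$ for $k\ge2$, so
$$\nu_k=\tfrac15\big(12\cdot7^k-7(-3)^k\big).$$
We have $\log_2\nu_{18}\approx51.80$ and $\log_2\nu_{19}\approx54.60$. Since capacity is nondecreasing in $R$, the exact condition is $R\ge3.6$. By comparison, the data capacity is $2(k+1)$ bits per period, which is only 40 bits at $R=3.6$.

| Design | Requirement on $R$ |
|---|---|
| [6, Theorem 5.6], with the parameters reported there | at least 877 |
| [6, Theorem 5.6], with any parameters (Remark 5.3) | more than 13.6 |
| Theorem 5.2 | $R\ge5$ |
| Theorem 5.4 (necessary and sufficient) | $R\ge3.6$ |

The last two rows assume that $\epsilon$ is small enough.

The conventions of Section 2.2 can affect only the endpoint $R=3.6$. Suppose zero delays are allowed, slots are left-open, and $R>3.6$. Run the design of Remark 5.5 for a nominal rate in $(3.6,\min\{R,3.8\})$, and postpone every transmission by a small fixed amount. Each packet is then sent inside an available slot and received in the interval assigned to its move.

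## 7 Conclusions

For undisturbed linear plants and the known time-varying channels of Section 2, we have characterized when an exponential envelope with a prescribed rate can be enforced. The accumulated entropy of the plant must exceed the signaling capacity by at most a constant. This capacity is given by an exact recursion, and one Zeno-free design attains it at all horizons up to a constant number of bits.

Several limitations remain. For nondiagonalizable plants, our two bounds on the tolerable initial uncertainty do not match, although they give the same feasibility criterion. The constants are not optimized, and we make no claim about the cost of evaluating (6). The designs refine a description of the initial state, so they rely on an exact model and on growing numerical precision. Future work could address disturbances, finite-precision implementations, and the capacity that is lost when no preview of the channel is available.
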